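\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\real}{\mathbb R}
\newcommand{\sphere}{\mathbb S}
\newcommand{\E}{\mathbb E}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}

\title{\bf Validity of a covariance model for geographical and environmental variation: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\textbf{Summary}}
\begin{enumerate}
\item The function $\exp[-(h+u)^\alpha]$ of a geographic distance $h$ and an environmental distance $u$ serves as a covariance model in population genetics. Guillot, Schilling, Porcu and Bevilacqua showed that it is valid on $\real^d\times\real$ exactly when $\alpha\leq1$.
\item We give a short proof that quotes no theorem on positive-definite functions, variograms or Bernstein functions.
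\item For $\alpha\leq1$, the binomial series turns every matrix of the model into the matrix of second moments of explicit random signs. For $\alpha>1$, one derivative exhibits a negative variance on four points.
\item The same argument gives the range that these authors conjectured for the sphere, and it excludes $\alpha>1$ for every choice of geographic distance.
\end{enumerate}

\section{Background}

To separate the effects of geography and ecology on genetic differentiation, \citet{BRC} attach to each sample a location $x$ and an environmental value $e$. Two samples at geographic distance $h$ and environmental distance $u=|e-e'|$ are given the covariance
\begin{equation}\label{eq:BRC}
C(h,u)=\frac1{\alpha_0}\exp\bigl[-(\alpha_Gh+\alpha_Eu)^{\alpha}\bigr],
\qquad \alpha_0,\alpha_G,\alpha_E>0,\quad \alpha\geq0 .
\end{equation}
\citet{GSPB} call this the BRC model and write $\alpha_2$ for our $\alpha$. Their main theorem says that, for Euclidean $h$, the admissible exponents are $0\leq\alpha\leq1$. Their proof passes through variograms, the L\'evy--Khintchine formula and subordination by Bernstein functions. For the exact threshold it appeals to \citet{Zastavnyi} for the case $d=1$.

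The shortest argument that we can assemble from the literature also works with variograms, following \citet{Schoenberg}. One first proves, with Schur's product theorem, that $\gamma$ is a variogram if and only if $\exp(-r\gamma)$ is positive-definite for all $r>0$. An integral representation of $t^\alpha$ then shows that powers below $1$ preserve variograms. This is applied twice, to go from $h^2$ to $h$ and from $h+u$ to $(h+u)^\alpha$, and the result is exponentiated. \citet[Theorem~3.2 and Corollary~4.3.1]{Godoy} give a recent treatment of such a sum of distances by Schoenberg's theory. For the converse, one rescales to obtain all $r>0$, returns to the variogram, and tests it on the corners of a square. This test is the roundness inequality of \citet{Enflo}.

The proof in this note needs neither Schoenberg's correspondence, nor the integral representation, nor the rescaling argument. Each direction comes down to one identity for the quadratic form of the model, Equations~\eqref{eq:square} and~\eqref{eq:four} below.

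Its ingredients have precedents. The closest work is that of \citet[Proposition~1, Lemma~2 and Table~1]{SSP}. Extending the classical Poisson hyperplane model \citep{CD}, they obtain $\exp(-h^\alpha)$ on bounded sets as the correlation of a mosaic cut out by a random number of random half-spaces. We use their half-spaces and the same law for their number, the discrete stable law of \citet{SvH}. A coin toss brings in the environmental distance. In place of the mosaic we take a product of a random number of independent factors, a device also used by \citet{KK}. Our four points form a difference of differences, a quantity familiar in space-time statistics \citep{Stein}. The change from the square test is that one side of the rectangle stays fixed while the other shrinks, so that a first derivative suffices.

We first recall what validity means and show on an example how it fails. We then state the results for each kind of distance. The proofs are in the Appendix and can be read on their own.

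\section{Validity means that no variance is negative}

\subsection{Theoretical aspects}

Take points $(x_1,e_1),\dots,(x_n,e_n)$, and let $C_{ij}$ be the value of \eqref{eq:BRC} for the pair $i,j$. The model is \emph{valid}, or positive-definite, if
\begin{equation}\label{eq:Q}
Q=\sum_{i=1}^n\sum_{j=1}^n\lambda_i\lambda_jC_{ij}\geq0
\end{equation}
for all such points and all real weights $\lambda_1,\dots,\lambda_n$. To prove this it is enough to find random variables with $\E[Y_iY_j]=C_{ij}$. They may depend on the chosen points, so the whole construction can take place in a bounded region.

\subsection{A worked example: two sites and two environments}

Let $\alpha_0=\alpha_G=\alpha_E=1$, and suppose that a field $y$ has covariance \eqref{eq:BRC}. Consider its response $y(x,u)-y(x,0)$ to a small environmental change $u$, at two sites a distance $h>0$ apart. Each response has variance $2[C(0,0)-C(0,u)]$, which is of order $u^\alpha$. Their covariance is $2[C(h,0)-C(h,u)]$, which is of order $u$. If $\alpha>1$ and $u$ is small, the covariance exceeds the variances, which is impossible. For $\alpha=1.5$, $h=1$ and $u=0.1$, the two responses would have a correlation of about $1.68$.

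\section{Validity of the BRC model}

\subsection{Euclidean distance}

\begin{theorem}[\citealp{GSPB}]\label{th:main}
Let $d\geq1$ and $h=\|x-x'\|$. For any $\alpha_0,\alpha_G,\alpha_E>0$, the model \eqref{eq:BRC} is valid on $\real^d\times\real$ if and only if $\alpha\in[0,1]$.
\end{theorem}

\subsection{Geodesic distance}

Changing one ingredient of the proof gives the statement that \citet{GSPB} left as a conjecture.

\begin{theorem}\label{th:sphere}
Let $d\geq2$, and let $h=\arccos(x\cdot x')$ on the unit sphere $\sphere^{d-1}$. For any $\alpha_0,\alpha_G,\alpha_E>0$, the model \eqref{eq:BRC} is valid on $\sphere^{d-1}\times\real$ if and only if $\alpha\in[0,1]$.
\end{theorem}

We claim no priority for this statement. It can also be deduced from the results of \citet{Gneiting} on the sphere, by mixing products of exponential covariances as \citet{WP} do for other models.

\subsection{Other distances}

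The proof that $\alpha>1$ fails uses only two sites at a positive, finite distance and an environmental variable that ranges over an interval. It therefore applies unchanged to any symmetric cost or resistance distance, including one known only numerically. For such distances $\alpha\leq1$ is necessary; we do not assert that it is sufficient.

\section{Conclusion}

The threshold $\alpha=1$ can be read off from two facts of calculus. For $0<\alpha\leq1$, the Taylor coefficients of $1-(1-z)^\alpha$ are non-negative. For $\alpha>1$, the function $\exp(-t^\alpha)$ has slope zero at the origin and negative slope at every $t>0$. The geometry of the study region enters only through a random cut that separates two points with probability proportional to their distance.

\appendix
\section{Appendix: proof of the valid parameter range}

Multiplying $C$ by $\alpha_0$ and changing the units of $x$ and $e$, we may assume in Theorem~\ref{th:main} that $\alpha_0=\alpha_G=\alpha_E=1$. For points $(x_1,e_1),\dots,(x_n,e_n)$ of $\real^d\times\real$ we then have
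\[
C_{ij}=\varphi(D_{ij}),\qquad \varphi(t)=\exp(-t^\alpha),\qquad D_{ij}=\|x_i-x_j\|+|e_i-e_j| .
\]
We begin by proving two facts.

\begin{description}
\item[(A)] Random cut: \emph{There are a number $M>0$ and a random vector $s\in\{-1,1\}^n$ such that $\E[s_is_j]=1-D_{ij}/M$ for all $i,j$.}

Let $V$ be uniform on a sphere centred at the origin of $\real^d$ (a pair of points if $d=1$). By rotational symmetry, $\E|V\cdot x|=c\|x\|$ with a constant $c>0$, and we choose the radius so that $c=1$. Toss one fair coin, independently of $V$. On heads put $t_i=V\cdot x_i$ for all $i$, and on tails put $t_i=e_i$ for all $i$. Then $\E|t_i-t_j|=D_{ij}/2$, and all $t_i$ lie in a non-random interval $[-L,L]$ with $L>0$.

Cut this interval at an independent uniform point $T$. Put $s_i=1$ if $t_i\geq T$, and $s_i=-1$ otherwise. Two signs differ exactly when $T$ separates $t_i$ from $t_j$, so
\[
\E[s_is_j]=1-2\,\frac{\E|t_i-t_j|}{2L}=1-\frac{D_{ij}}{2L}.
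\]
Take $M=2L$.

\item[(B)] Binomial series: \emph{For $0<\alpha\leq1$ and $M>0$, there are numbers $a_k\geq0$ with sum $1$ such that $\varphi\bigl(M(1-z)\bigr)=\sum_{k\geq0}a_kz^k$ for $-1\leq z\leq1$.}

For $|z|<1$, the series
\[
B(z)=1-(1-z)^\alpha=\alpha z+\frac{\alpha(1-\alpha)}{2!}z^2+\frac{\alpha(1-\alpha)(2-\alpha)}{3!}z^3+\cdots
\]
has non-negative coefficients. Substituting it into the exponential series shows that the same holds for $\varphi(M(1-z))=\exp(-M^\alpha)\exp(M^\alpha B(z))$. Letting $z\uparrow1$ gives $\sum_ka_k=\varphi(0)=1$, and the expansion extends to $z=\pm1$ by continuity.
\end{description}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Let $0<\alpha\leq1$.} Take $M$ and $s$ from \textbf{(A)}, and the $a_k$ from \textbf{(B)}. Let $s^{(1)},s^{(2)},\dots$ be independent copies of $s$, and let $N$, independent of them, equal $k$ with probability $a_k$. Put $Y_i=s_i^{(1)}\cdots s_i^{(N)}$, the empty product being $1$. Each number $1-D_{ij}/M$ is the mean of a sign and so lies in $[-1,1]$. Conditioning on $N$ gives
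\[
\E[Y_iY_j]=\sum_{k\geq0}a_k\Bigl(1-\frac{D_{ij}}M\Bigr)^k=\varphi(D_{ij}).
\]
Hence, for all real weights,
\begin{equation}\label{eq:square}
Q=\sum_{i,j}\lambda_i\lambda_j\varphi(D_{ij})=\E\Bigl[\Bigl(\sum_i\lambda_iY_i\Bigr)^2\Bigr]\geq0 .
\end{equation}

\emph{Let $\alpha>1$.} Fix two sites $x,x'$ at distance $h>0$. For $u\geq0$, give the points $(x,0)$, $(x,u)$, $(x',0)$, $(x',u)$ the weights $1,-1,-1,1$. Then
\begin{equation}\label{eq:four}
Q=4\bigl[\varphi(0)-\varphi(u)-\varphi(h)+\varphi(h+u)\bigr].
\end{equation}
This vanishes at $u=0$. Since $\varphi'(t)=-\alpha t^{\alpha-1}\varphi(t)$, its right derivative there is $4[\varphi'(h)-\varphi'(0)]=4\varphi'(h)<0$. So $Q<0$ for small $u>0$.

Finally, for $\alpha=0$ the model is a positive constant, which is valid. (The convention $0^0=0$ gives instead the limit of the model as $\alpha\downarrow0$, and $Q\geq0$ passes to that limit.)
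\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sphere}]
We may assume $\alpha_0=\alpha_E=1$. Now $D_{ij}=\alpha_G\theta_{ij}+|e_i-e_j|$, where $\theta_{ij}=\arccos(x_i\cdot x_j)$. The preceding proof applies, with $\alpha_Gh$ in place of $h$ in \eqref{eq:four}, once \textbf{(A)} is established for these distances.

Choose $L>\max_i|e_i|$, and put $R=\pi\alpha_G/2$ and $M=R+L$. Let $V$ be uniform on $\sphere^{d-1}$. Its projection onto a two-dimensional subspace containing $x_i$ and $x_j$ has a uniform direction, so the signs of $V\cdot x_i$ and $V\cdot x_j$ differ with probability $\theta_{ij}/\pi$ (a classical observation; see \citealp{GW}). Toss an independent coin that shows heads with probability $R/M$. On heads let $s_i$ be the sign of $V\cdot x_i$ for all $i$. On tails let it be the sign of $e_i-T$, with $T$ independent and uniform on $[-L,L]$. These signs are almost surely non-zero, and
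\[
\E[s_is_j]=\frac RM\Bigl(1-\frac{2\theta_{ij}}\pi\Bigr)+\frac LM\Bigl(1-\frac{|e_i-e_j|}L\Bigr)=1-\frac{D_{ij}}M .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bradburd et~al.(2013)]{BRC}
Bradburd, G.S., Ralph, P.L. \& Coop, G.M. (2013). Disentangling the effects of geographic and ecological isolation on genetic differentiation. \emph{Evolution}, \textbf{67}, 3258--3273.

\bibitem[Chil\`es \& Delfiner(1999)]{CD}
Chil\`es, J.-P. \& Delfiner, P. (1999). \emph{Geostatistics: Modeling Spatial Uncertainty}. Wiley.

\bibitem[Enflo(1969)]{Enflo}
Enflo, P. (1969). On the nonexistence of uniform homeomorphisms between $L_p$-spaces. \emph{Arkiv f\"or Matematik}, \textbf{8}, 103--105.

\bibitem[Gneiting(2013)]{Gneiting}
Gneiting, T. (2013). Strictly and non-strictly positive definite functions on spheres. \emph{Bernoulli}, \textbf{19}, 1327--1349.

\bibitem[Godoy et~al.(2026)]{Godoy}
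Godoy, L.C., Prates, M.O., Quintana, F.A. \& Yan, J. (2026). Isotropic covariance functions on sets: a center-radius alternative to the Hausdorff distance. arXiv:2502.15146, version of November 2026.

\bibitem[Goemans \& Williamson(1995)]{GW}
Goemans, M.X. \& Williamson, D.P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{Journal of the ACM}, \textbf{42}, 1115--1145.

\bibitem[Guillot et~al.(2014)]{GSPB}
Guillot, G., Schilling, R.L., Porcu, E. \& Bevilacqua, M. (2014). Validity of covariance models for the analysis of geographical variation. \emph{Methods in Ecology and Evolution}, \textbf{5}, 329--335. arXiv:1311.4136.

\bibitem[Kar \& Karnick(2012)]{KK}
Kar, P. \& Karnick, H. (2012). Random feature maps for dot product kernels. \emph{Proceedings of the 15th International Conference on Artificial Intelligence and Statistics}, 583--591.

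\bibitem[Schoenberg(1938)]{Schoenberg}
Schoenberg, I.J. (1938). Metric spaces and positive definite functions. \emph{Transactions of the American Mathematical Society}, \textbf{44}, 522--536.

\bibitem[Schwab et~al.(2017)]{SSP}
Schwab, D., Schlather, M. \& Potthoff, J. (2017). A general class of mosaic random fields. arXiv:1709.01441.

\bibitem[Stein(2005)]{Stein}
Stein, M.L. (2005). Space-time covariance functions. \emph{Journal of the American Statistical Association}, \textbf{100}, 310--321.

\bibitem[Steutel \& van Harn(1979)]{SvH}
Steutel, F.W. \& van Harn, K. (1979). Discrete analogues of self-decomposability and stability. \emph{Annals of Probability}, \textbf{7}, 893--899.

\bibitem[White \& Porcu(2018)]{WP}
White, P. \& Porcu, E. (2018). Towards a complete picture of stationary covariance functions on spheres cross time. arXiv:1807.04272.

\bibitem[Zastavnyi(2000)]{Zastavnyi}
Zastavnyi, V.P. (2000). On positive definiteness of some functions. \emph{Journal of Multivariate Analysis}, \textbf{73}, 55--81.

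\end{thebibliography}

\end{document}
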